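# Solvability of the Surrogate Dual and the Largest Class of Objective Functions for Surrogate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa proved that a closed cone constraint qualification, S-CCCQ, holds for a cone-convex system if and only if, for every upper semicontinuous quasiconvex objective, the surrogate dual problem has a solution and there is no duality gap. We strengthen both implications. First, the existence of dual solutions alone implies S-CCCQ, and hence the absence of a gap. This is proved on Fréchet spaces under a countability assumption, which holds if the space is separable or a reflexive Banach space, or if the constraint takes values in a separable metrizable space. Neither completeness nor the countability assumption can be omitted, and finite convex objectives do not suffice. Second, on every locally convex space, S-CCCQ gives strong duality for an explicit class of quasiconvex functions that need not be semicontinuous. On reflexive Banach spaces, no further function can be added to this class.

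**Keywords** quasiconvex programming · surrogate duality · constraint qualification · dual attainment · separation of convex sets

**Mathematics Subject Classification** 90C26 · 90C46 · 46A55

## 1 Introduction

A strong duality theorem makes two assertions: the primal and dual values agree, and the dual problem has a solution. For Lagrange duality in convex programming, the two together are characterized by a closed cone condition [1], and equality of the values alone has also been characterized [2].

Surrogate duality aggregates the constraints into one scalar inequality, and is suited to quasiconvex objectives. It goes back to Glover [3], Luenberger [4], and Greenberg and Pierskalla [5]. Penot and Volle [6] obtained surrogate multipliers under a generalized Slater condition. Suzuki and Kuroiwa [7] introduced S-CCCQ and showed that it is necessary and sufficient for surrogate strong duality with upper semicontinuous (usc) quasiconvex objectives. Later work treats uncertain constraints [8] and several aggregated constraints [9]. In [7, 8], the sufficiency part assumes upper semicontinuity, and the necessity part assumes both assertions of strong duality. To our knowledge, it has not been determined how far these assumptions can be relaxed.

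In this paper, we improve the main theorem of [7] in both directions.

- **Necessity.** On a Fréchet space, under one of three countability assumptions, S-CCCQ follows from solvability of the surrogate dual for all bounded Lipschitz quasiconvex objectives (Theorem 3.1). As in James's theorem [10], attainment of suprema forces a topological property. The corresponding statement for finite convex objectives is false already in the plane.
- **Sufficiency.** On every locally convex space, S-CCCQ gives strong duality on a class $\mathcal Q(X)$ that contains the usc quasiconvex functions (Theorem 4.1). On a reflexive Banach space, $\mathcal Q(X)$ consists exactly of the functions for which strong duality holds under every system satisfying S-CCCQ (Theorem 4.2).

The second result rests on a separation theorem whose finite-dimensional case is one of Klee's maximal separation theorems [11]. Related infinite-dimensional results, for closed sets and other kinds of separation, are due to Ernst and Théra [12] and to Ernst, Théra and Zălinescu [13].

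Section 2 fixes notation and recalls known results. Sections 3 and 4 treat necessity and sufficiency. Section 5 examines the assumptions of Theorem 3.1 and compares solvability with the absence of a gap, for which we give a necessary and sufficient condition when $X$ is a reflexive Banach space and the objectives are continuous.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces, $C\subset X$ is closed and convex, and $K\subset Y$ is a closed convex cone with positive polar cone $K^+\subset Y^*$. The map $g:X\to Y$ is continuous and $K$-convex, that is, $\lambda\circ g$ is convex for all $\lambda\in K^+$. We put
$$A:=C\cap g^{-1}(-K),\qquad B_\lambda:=\{x\in C\mid \lambda\circ g(x)\le0\}\quad(\lambda\in K^+),$$
assume that $A\ne\emptyset$, and call these data a *system* on $X$.

For $f:X\to\overline{\mathbb R}$, let $L(f,\diamond,t):=\{x\mid f(x)\diamond t\}$. The function $f$ is quasiconvex iff all the sets $L(f,<,t)$ are convex. The *surrogate dual* of minimizing $f$ on $A$ is
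$$(D_f)\qquad \text{maximize }\ \theta_f(\lambda):=\inf_{B_\lambda}f\ \text{ over }\lambda\in K^+.$$
Always $\theta_f\le\inf_Af$. We say that $(D_f)$ is *solvable* iff $\theta_f$ attains its supremum in $\overline{\mathbb R}$, and that $f$ has *no gap* iff $\sup\theta_f=\inf_Af$. *Strong duality* means that both hold. A real function $f$ is *Lipschitz* iff $|f(x)-f(y)|\le\rho(x-y)$ for some continuous seminorm $\rho$.

We identify $(x^*,\alpha)\in X^*\times\mathbb R=(X\times\mathbb R)^*$ with the affine function $p=x^*-\alpha$. The $w^*$-topology is then that of pointwise convergence. A set of such functions is equicontinuous in $(X\times\mathbb R)^*$ iff they are Lipschitz for a common seminorm and their values at $0$ are bounded. For nonempty $B\subset X$, let
$$N(B):=\{p\in X^*\times\mathbb R\mid p\le0\text{ on }B\}.$$
This is the epigraph of the support function $\delta_B^*$. We define
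$$S:=\bigcup_{\lambda\in K^+}N(B_\lambda),\qquad M:=\{p\mid \exists\lambda\in K^+,\ p\le\lambda\circ g\text{ on }C\}.$$
The set $M$ is a convex cone. By Proposition 3.1 of [7] and its proof (see also [1]),
$$N(B_\lambda)=\operatorname{cl}[\operatorname{cone}\operatorname{epi}(\lambda\circ g)^*+\operatorname{epi}\delta_C^*]$$
and
$$M\subset S\subset N(A)=\operatorname{cl}M,\tag{1}$$
with closures in the $w^*$-topology. The system satisfies *S-CCCQ* iff $S$ is $w^*$-closed or, equivalently, $S=N(A)$.

**Theorem 2.1** [7, Theorem 3.1] *The following conditions are equivalent:*

*(i) the system satisfies S-CCCQ;*

*(ii) strong duality holds for every usc quasiconvex $f:X\to\overline{\mathbb R}$;*

*(iii) strong duality holds for every $v\in X^*$.*

The space $X$ has Corson's *property (C)* [14, 15] iff every family of closed convex subsets with empty intersection has a countable subfamily with empty intersection. We also use the following classical facts; see [16–18].

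- **(F1)** (Slater) Let $\varphi,h$ be real convex functions on $C$. If $h<0$ somewhere and $\varphi\ge0$ wherever $h\le0$, then $\varphi+th\ge0$ on $C$ for some $t\ge0$.
- **(F2)** (Banach–Dieudonné, Mackey–Arens) Let $Z$ be a Fréchet space and $\tau$ the topology on $Z^*$ of uniform convergence on compact sets. A set that contains the $w^*$-closures of its equicontinuous subsets is $\tau$-closed. A convex set has the same closure for $\tau$ and for $w^*$.
- **(F3)** Equicontinuous subsets of the dual of a separable space are $w^*$-metrizable. The dual ball of a weakly compactly generated Banach space is an Eberlein compact. In both cases, each point in the $w^*$-closure of an equicontinuous set is the limit of a sequence from that set.
- **(F4)** (Bessaga–Pełczyński) A weakly null sequence of unit vectors in a Banach space has a basic subsequence.

## 3 Necessary and Sufficient Constraint Qualification for Solvability of the Surrogate Dual

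In this section, we remove equality of the optimal values from Theorem 2.1 (ii). We begin by constructing objectives whose duals have no solution.

**Proposition 3.1** *Let $(p_k)$ be an equicontinuous sequence in $S$, and let $\ell:=\liminf_kp_k$. Suppose that $\ell$ takes a positive value on every $B_\lambda$. Then there is a Lipschitz quasiconvex $f:X\to[-1,0]$ such that $f=0$ on $A$ and*
$$\theta_f(\lambda)<0=\sup\theta_f\quad\text{for all }\lambda\in K^+.$$

*Proof* The functions $\ell_j:=\inf_{k\ge j}p_k$ are finite, concave and Lipschitz for a common seminorm, and they increase to $\ell$. Define
$$f(x):=-\sup_{j\ge1}\min\bigl\{1/j,\ \max\{\ell_j(x),0\}\bigr\}.$$
Then $f$ is Lipschitz with values in $[-1,0]$. It vanishes on $A$, because every $p_k$ is nonpositive there. For $t\ge0$,
$$L(f,<,-t)=\bigcup_{j:\,1/j>t}L(\ell_j,>,t)$$
is a union of nested convex sets, so $f$ is quasiconvex. In particular, $L(f,<,0)=L(\ell,>,0)$, and hence $\theta_f(\lambda)<0$ for every $\lambda$.

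Choose $\lambda_k$ with $p_k\in N(B_{\lambda_k})$. On $B_{\lambda_k}$ we have $\ell_j\le p_k\le0$ for all $j\le k$. Therefore $\theta_f(\lambda_k)\ge-1/(k+1)$, and $\sup\theta_f=0$. □

A point in the closure of an equicontinuous subset of $S$ need not be the limit of a sequence from $S$. The next proposition shows that convergence on a suitable countable set is enough. The summation of multipliers in its proof is a classical exhaustion device, as in [19].

**Proposition 3.2** *Let $Y$ be metrizable, and assume that $Y$ is separable or $X$ has property (C). For each $p\in(X^*\times\mathbb R)\setminus S$, there is a countable set $T\subset C$ such that every concave $\ell:X\to\mathbb R$ with $\ell=p$ on $T$ takes a positive value on every $B_\lambda$.*

*Proof* Let $(V_n)$ be a base of neighborhoods of $0$ in $Y$, and put
$$\Lambda_n:=\{\lambda\in K^+\mid|\lambda|\le1\text{ on }V_n\},\qquad \Lambda_n^0:=\{\lambda\in\Lambda_n\mid\lambda\circ g\ge0\text{ on }C\}.$$
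These sets are convex, $w^*$-compact and contain $0$. Also, $K^+=\bigcup_n\Lambda_n$.

Since $p\notin M$, the $w^*$-open sets $\{\lambda\mid\lambda\circ g(x)<p(x)\}$, $x\in C$, cover $K^+$. Finitely many of them cover each $\Lambda_n$. Hence there is a countable $T_0\subset C$ such that
$$\forall\lambda\in K^+\ \exists x\in T_0:\quad\lambda\circ g(x)<p(x).\tag{2}$$

Fix $n$. For any sequence $(\lambda_j)$ in $\Lambda_n^0$, the series $\mu:=\sum_{j\ge1}2^{-j}\lambda_j$ converges pointwise to an element of $\Lambda^0_n$. Since each $\lambda_j\circ g$ is nonnegative on $C$,
$$B_\mu=\bigcap_jB_{\lambda_j}.\tag{3}$$
We claim that there is a point
$$x_n\in\bigcap_{\lambda\in\Lambda_n^0}B_\lambda\quad\text{with}\quad p(x_n)>0.\tag{4}$$

If $Y$ is separable, then $\Lambda_n^0$ is compact and metrizable, so we can take $(\lambda_j)$ dense in it. The intersection in (4) then equals $B_\mu$, and (4) follows from $p\notin N(B_\mu)$.

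Suppose instead that $X$ has property (C). By (3), applied to a minimizing sequence, the infimum
$$\varepsilon:=\inf_{\lambda\in\Lambda_n^0}\ \sup_{B_\lambda}p$$
is attained. Since $p\notin S$, we have $\varepsilon\in(0,\infty]$. Take $0<\delta<\varepsilon$. By (3) again, any countably many of the closed convex sets $B_\lambda\cap L(p,\ge,\delta)$, $\lambda\in\Lambda_n^0$, have a common point. Property (C) gives (4).

Put $T:=T_0\cup\{x_n\mid n\ge1\}$. Let $\ell$ be concave with $\ell=p$ on $T$, and suppose that $\ell\le0$ on some $B_\lambda$. By (4), $\lambda$ belongs to no $\Lambda_n^0$, so $\lambda\circ g$ is negative somewhere on $C$. By (F1), $\ell\le t\lambda\circ g$ on $C$ for some $t\ge0$. This contradicts (2) for the multiplier $t\lambda$. □

We can now prove the first main result.

**Theorem 3.1** *Let $X$ be a Fréchet space, and assume one of the following:*

*(a) $Y$ is separable and metrizable;*

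*(b) $Y$ is metrizable and $X$ has property (C);*

*(c) $X$ is separable, or $X$ is a weakly compactly generated (for example, reflexive) Banach space.*

*Then the following conditions are equivalent:*

*(i) the system satisfies S-CCCQ;*

*(ii) $(D_f)$ is solvable for every usc quasiconvex $f:X\to\overline{\mathbb R}$;*

*(iii) $(D_f)$ is solvable for every bounded Lipschitz quasiconvex $f$ that vanishes on $A$ and has no gap.*

*Proof* By Theorem 2.1, (i) implies (ii), and (iii) is a special case of (ii).

Assume (iii). Let $Q\subset S$ be equicontinuous and $p\in\operatorname{cl}Q$. We show that $p\in S$. Suppose that $p\notin S$.

In cases (a) and (b), take $T$ from Proposition 3.2. Since $T$ is countable, some sequence $(p_k)$ in $Q$ converges to $p$ at every point of $T$. The function $\ell:=\liminf_kp_k$ is finite and concave, and equals $p$ on $T$. Hence it takes a positive value on every $B_\lambda$.

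In case (c), (F3) applied to $X\times\mathbb R$ gives a sequence $(p_k)$ in $Q$ that converges to $p$ everywhere. Then $\ell=p$, which takes a positive value on every $B_\lambda$ because $p\notin S$.

In each case, Proposition 3.1 contradicts (iii). Thus $S$ contains the $w^*$-closures of its equicontinuous subsets. By (F2) with $Z=X\times\mathbb R$, the set $S$ is $\tau$-closed. Since $M$ is convex, (1) and (F2) yield
$$N(A)=\operatorname{cl}M=\operatorname{cl}_\tau M\subset S.$$
This is (i). □

**Remark 3.1** Under the assumptions of Theorem 3.1, if one usc quasiconvex objective has a gap, then some bounded Lipschitz quasiconvex objective has a primal solution and no gap, but no dual solution.

**Remark 3.2** If $X$ is a reflexive Banach space, it suffices to test solvability on the quasiconvex functions
$$f_p(x):=-\frac{\max\{p(x),0\}}{1+\|x\|},\qquad p\in N(A).$$
Indeed, $M$ is then norm dense in $N(A)$. So, for each $\varepsilon>0$, there is $q\in S$ with $p-q\le\varepsilon(1+\|\cdot\|)$. It follows that $\sup\theta_{f_p}=0$, and this value is attained if and only if $p\in S$.

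## 4 Necessary and Sufficient Condition on the Objective Function

In this section, we relax upper semicontinuity in Theorem 2.1. We first introduce the class of objectives.

**Definition 4.1** A convex set $D\subset X$ is said to be *admissible* iff either it is weakly compact (possibly empty), or it has nonempty interior and satisfies the following condition:

**(W)** if $v\in X^*\setminus\{0\}$ attains its infimum on $D$, then every net $(x_i)$ in $D$ with $v(x_i)\to\inf_Dv$ has a weak cluster point in $D$.

We denote by $\mathcal Q(X)$ the set of all $f:X\to\overline{\mathbb R}$ such that $L(f,<,t)$ is admissible for every $t\in\mathbb R\cup\{+\infty\}$.

An open convex set satisfies (W) vacuously. Hence $\mathcal Q(X)$ contains all usc quasiconvex functions.

**Example 4.1** Let $U$ be the closed unit ball of a uniformly convex Banach space. A nonzero functional has a unique minimizer on $U$, and all its minimizing nets converge to that point. A minimizer on a relatively open subset of $U$ is a local, hence global, minimizer on $U$. Thus every relatively open convex subset of $U$ is admissible. So is every set between $\operatorname{int}U$ and $U$. Consequently, $\mathcal Q(X)$ contains the following functions.

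- Every usc quasiconvex function on $U$, extended by $+\infty$ outside $U$.
- Every function that equals $\|x\|$ for $\|x\|<1$, equals $\|x\|+1$ for $\|x\|>1$, and takes arbitrary values in $[1,2]$ on the sphere. In general, such a function is neither upper nor lower semicontinuous.

**Proposition 4.1** *Every admissible set $D$ has the following property:*

**(O)** *for every nonempty closed convex set $B$ disjoint from $D$, some $p\in N(B)$ is positive at every point of $D$.*

*Proof* For weakly compact $D$, this is the strong separation theorem. Otherwise $\operatorname{int}D\neq\emptyset$, so there is a nonconstant $p\in N(B)$ with $p\ge0$ on $D$. We are done unless $\Phi:=\{x\in D\mid p(x)=0\}$ contains a point $x_0$.

In that case, $\Phi$ is weakly compact by (W). Hence some $q\in N(B)$ is positive on $\Phi$. There is $\delta>0$ such that $q>0$ on $D\cap L(p,\le,\delta)$. Otherwise, there would be $x_n\in D$ with $p(x_n)\to0$ and $q(x_n)\le0$, and (W) would give a point of $\Phi$ at which $q\le0$.

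Let $x\in D$ with $p(x)>\delta$, and put $s:=\delta/p(x)$. The point $(1-s)x_0+sx$ lies in $D\cap L(p,\le,\delta)$. Thus $(1-s)q(x_0)+sq(x)>0$, which gives $q(x)>-q(x_0)p(x)/\delta$. Therefore $q+(q(x_0)/\delta)p\in N(B)$ is positive on all of $D$. □

**Proposition 4.2** *In a reflexive Banach space, every set $D$ with property (O) is admissible.*

*Proof* We may assume that $D\ne\emptyset$. Put $E:=\operatorname{cl}D$. By (O) for singletons, $D$ is an intersection of open half-spaces. Hence $D$ is convex and $\operatorname{int}E\subset D$.

Property (O) is invariant under translation, so we may move any chosen point of $D$ to the origin. If $0\in D$ and $B$ is a nonempty closed convex set disjoint from $D$, then there is $c>0$ such that
$$\operatorname{dist}((1-t)z,B)\ge ct\qquad(z\in E,\ 0\le t\le1).\tag{5}$$
Indeed, the function $p$ in (O) is Lipschitz and nonpositive on $B$, while $p((1-t)z)\ge tp(0)$ and $p(0)>0$.

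*Step 1: $D$ satisfies (W).* Let $v\ne0$ attain its infimum on $D$. We may assume that it does so at $0$, so that $v\ge0$ on $E$.

We first show that $z\in E$ and $v(z)=0$ imply $z\in D$. If $z\notin D$, then
$$B:=\{x\mid v(x)+\|x-z\|^2\le0\}$$
is disjoint from $D$. Take $e$ with $v(e)=-1$, and put $s:=\|z\|^2+1$. For small $t>0$, we have $(1-t)z+st^2e\in B$. This contradicts (5).

Next, we show that $\Sigma:=D\cap L(v,\le,1)$ is bounded. If not, the uniform boundedness principle gives $u\in X^*$ and $y_k\in\Sigma$ with $u(y_k)\ge k^2$. The points $z_k:=y_k/k\in D$ satisfy $v(z_k)\to0$ and $u(z_k)\to\infty$. In particular, $u$ and $v$ are linearly independent, and we can choose $e$ with $u(e)=0$ and $v(e)=-1$. The closed convex set
$$B:=\{x\mid v(x)+\exp(-u(x))\le0\}$$
is disjoint from $D$ and contains the points
$$z_k/2+\bigl[v(z_k/2)+\exp(-u(z_k/2))\bigr]e.$$
This contradicts (5) with $t=1/2$.

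A minimizing net for $v$ in $D$ eventually lies in $\Sigma$. By reflexivity, it has a weak cluster point $z\in E$. Then $v(z)=0$, so $z\in D$. This proves (W).

If $\operatorname{int}D\ne\emptyset$, the proof is complete. If $D$ lies in a closed hyperplane, then (W), applied to a functional defining that hyperplane, shows that $D$ is weakly compact. So we assume from now on that $0\in D$, $\operatorname{int}E=\emptyset$, and the linear span of $E$ is dense. It suffices to prove that $D$ is closed and bounded.

*Step 2: for every finite $F\subset X$ and $\varepsilon>0$, there is $u\in X^*$ with*
$$\|u\|=1,\qquad\delta_E^*(u)\le\varepsilon,\qquad|u|\le\varepsilon\text{ on }F.\tag{6}$$
First let $F=\{x_1,\dots,x_n\}\subset E$ with $x_1=0$, and let $\bar x$ be the mean of these points. There is $y\notin E$ with $\|y-\bar x\|\le\varepsilon/n$. Separating $y$ from $E$, we obtain a unit functional $u$ with $\delta_E^*(u)\le u(\bar x)+\varepsilon/n$. The numbers $\delta_E^*(u)-u(x_i)$ are nonnegative, and their sum is at most $\varepsilon$. Since $x_1=0$, (6) follows. The general case follows by approximating the points of $F$ by linear combinations of points of $E$ and decreasing $\varepsilon$.

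*Step 3: a construction.* Call a closed subspace $Z\subset X$ *thin* iff there are unit functionals $u_n$ and positive numbers $\varepsilon_n\to0$ such that
$$\delta_E^*(u_n)\le\varepsilon_n,\qquad\|u_n|_Z\|\le\varepsilon_n.$$
By Step 2, every one-dimensional subspace is thin.

Let $Z$ be thin. By uniform boundedness, there is $w\in X$ with $\sup_nu_n(w)/\varepsilon_n=\infty$. For $z\in Z$ and $s>0$, we have $z+sw\notin E$, since otherwise $su_n(w)\le\varepsilon_n(1+\|z\|)$ for all $n$. In particular, $w\notin Z$. Hence, for every continuous convex $\psi:Z\to[0,\infty)$, the set
$$G_\psi:=\{z+sw\mid z\in Z,\ s\ge\psi(z)\}$$
is closed and convex, and
$$G_\psi\cap E\subset\psi^{-1}(0),\qquad\operatorname{dist}(z,G_\psi)\le\psi(z)\|w\|\quad(z\in Z).\tag{7}$$

*Step 4: $D$ is closed.* Suppose that $z_0\in E\setminus D$. Take $Z:=\mathbb Rz_0$ and $\psi(z):=\|z-z_0\|^2$. By (7), $G_\psi$ is disjoint from $D$ and $\operatorname{dist}((1-t)z_0,G_\psi)=O(t^2)$. This contradicts (5).

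*Step 5: $D$ is bounded.* Suppose that $x_k\in E$ and $\|x_k\|\to\infty$. We may assume that $y_k:=x_k/\|x_k\|$ converges weakly to some $y$. We find a thin subspace $Z$ such that $Z\cap E$ is unbounded.

If $y\ne0$, then $\mathbb R_+y\subset E$, and we take $Z:=\mathbb Ry$.

If $y=0$, then by (F4) we may assume that $(y_k)$ is basic, with coefficient functionals of norm at most $\kappa$, where $\kappa\ge1$. We choose $k_1,u_1,k_2,u_2,\dots$ in turn. Since $(y_k)$ is weakly null, we can choose $k_n>k_{n-1}$ such that $|u_m(y_{k_n})|\le2^{-m-n}$ for all $m<n$. By Step 2, we can then choose a unit functional $u_n$ such that $\delta_E^*(u_n)\le2^{-n}$ and $|u_n(y_{k_j})|\le2^{-n-j}$ for all $j\le n$. The last inequality thus holds for all $n$ and $j$. On the closed linear span $Z$ of $(y_{k_j})$, we get $\|u_n|_Z\|\le\kappa2^{-n}$. So $Z$ is thin, and it contains every $x_{k_j}$.

In both cases, there are $u\in X^*$ and $z_k\in Z\cap E$ with $u(z_k)\to\infty$. Let $\psi:=\exp(-u)$ on $Z$. By (7), $G_\psi$ is disjoint from $E$ and $\operatorname{dist}(z_k/2,G_\psi)\to0$. This contradicts (5). □

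The next theorem needs no assumption on $X$ and $Y$ beyond those of Section 2.

**Theorem 4.1** *The following conditions are equivalent:*

*(i) the system satisfies S-CCCQ;*

*(ii) strong duality holds for every $f\in\mathcal Q(X)$.*

*Proof* Assume (i). Let $f\in\mathcal Q(X)$ and $m:=\inf_Af$. If $m=-\infty$, we take $\lambda=0$. Otherwise, Proposition 4.1 gives $p\in N(A)$ that is positive on $L(f,<,m)$. By (i), $p\in N(B_\lambda)$ for some $\lambda\in K^+$. Then $B_\lambda$ is disjoint from $L(f,<,m)$, so $\theta_f(\lambda)=m$.

The converse follows from Theorem 2.1, since $X^*\subset\mathcal Q(X)$. □

On reflexive Banach spaces, Theorem 4.1 cannot be extended to any other objective, quasiconvex or not.

**Theorem 4.2** *Let $X$ be a reflexive Banach space and $f:X\to\overline{\mathbb R}$ an arbitrary function. The following conditions are equivalent:*

*(i) $f\in\mathcal Q(X)$;*

*(ii) strong duality holds for $f$ under every system on $X$ that satisfies S-CCCQ.*

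*Proof* Theorem 4.1 shows that (i) implies (ii).

Assume (ii), and let $t\in\mathbb R\cup\{+\infty\}$. Let $B$ be a nonempty closed convex set disjoint from $L(f,<,t)$. Consider the system
$$C=X,\qquad Y=X\times\mathbb R,\qquad g(x)=(x,1),\qquad K=-\operatorname{cl}\operatorname{cone}(B\times\{1\}).$$
Here $A=B$ and $\{\lambda\circ g\mid\lambda\in K^+\}=N(B)$, so S-CCCQ holds. By (ii), there is $\lambda\in K^+$ with $\theta_f(\lambda)=\inf_Bf\ge t$. Hence $\lambda\circ g\in N(B)$ is positive on $L(f,<,t)$. This level set therefore has property (O), and it is admissible by Proposition 4.2. □

## 5 Comparisons of Assumptions and Duality Properties

In this section, we show that the assumptions of Theorem 3.1 cannot simply be dropped. We then compare solvability with the absence of a gap.

**Proposition 5.1** *In each of the following cases, there is a system on $X$ that does not satisfy S-CCCQ, although $(D_f)$ is solvable for every usc quasiconvex $f$:*

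*(i) $X$ is an incomplete normed space, and $Y$ is a suitable Banach space, separable if $X$ is;*

*(ii) $X=\ell_1(\Gamma)$ and $Y=\ell_2(\Gamma)$, where $\Gamma$ is uncountable;*

*(iii) $X$ is a Banach space without property (C), and $Y=\mathbb R^I$ for a suitable set $I$.*

*Proof* We take $C=X$ in all cases.

(i) Let $\hat X$ be the completion of $X$ and $z\in\hat X\setminus X$. Let $g$ be the quotient map into $Y:=\hat X/\mathbb Rz$, and let $K:=\{0\}$. Then $A=\{0\}$ and
$$S=\{(u,\alpha)\mid u(z)=0,\ \alpha\ge0\}\ne X^*\times\mathbb R_+=N(A).$$
For a bounded net of functionals, pointwise convergence on $X$ implies convergence at $z$. So every equicontinuous sequence in $S$ has a $w^*$-cluster point in $S$.

Let $f$ be usc and quasiconvex, and let $d:=\sup\theta_f$. If $\theta_f(0)=d$, then $(D_f)$ is solvable. Otherwise, choose $x_1$ and real numbers $t_k$ with $f(x_1)<t_1<t_2<\cdots$ and $t_k\to d$. Each open convex set $D_k:=L(f,<,t_k)$ is disjoint from some $B_\lambda$. Hence there is $p_k\in S$ with $p_k>0$ on $D_k$ and $p_k(x_1)=1$.

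Since $D_1$ is a neighborhood of $x_1$, the sequence $(p_k)$ is equicontinuous. Let $p$ be a cluster point, with $p\in N(B_{\bar\lambda})$. Then $p(x_1)=1$ and $p\ge0$ on the open set $L(f,<,d)$. It follows that $p>0$ on this set, so $\theta_f(\bar\lambda)=d$.

(ii) Let $K$ be the nonnegative cone and $g(x):=(|x_\gamma|)_{\gamma\in\Gamma}$. Then $A=\{0\}$, and $B_\lambda$ consists of the vectors that vanish on the countable support of $\lambda$. A countable intersection of such sets is again one of them. Hence $(D_f)$ is solvable for every $f$. However, $\theta_v\equiv-\infty$ for $v(x):=\sum_\gamma x_\gamma$, so S-CCCQ fails by Theorem 2.1.

(iii) There is a family $(Q_i)_{i\in I}$ of nonempty closed convex sets that is stable under countable intersections and has empty intersection. Fix $v\in X^*\setminus\{0\}$. Any intersection of real intervals equals the intersection of countably many of them. So the intervals $v(Q_i)$ have a common point, which we may assume to be $1$ after a translation. Replacing $Q_i$ by $Q_i\cap v^{-1}(1)$, we may assume that $v=1$ on every $Q_i$.

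Put $P_i:=\operatorname{cl}\operatorname{cone}Q_i$, so that $v\ge0$ on $P_i$ and $P_i\cap v^{-1}(1)=Q_i$. Give $\mathbb R^I$ the product topology, and let
$$K:=\mathbb R^I_+,\qquad g(x):=(\operatorname{dist}(x,P_i))_{i\in I}.$$
Then $0\in A=\bigcap_iP_i\subset v^{-1}(0)$. The sets $B_\lambda$ are the finite intersections of the $P_i$, and any countably many of them contain a common $P_i$. Hence $(D_f)$ is solvable for every $f$. On the other hand, $\inf_A(-v)=0$ and $\theta_{-v}\equiv-\infty$. □

Theorem 2.1 can be tested on linear objectives. The next example shows that Theorem 3.1 cannot be tested even on all finite convex objectives.

**Example 5.1** Let $C=X=\mathbb R^2$, $Y=\mathbb R^4$ and $g(x):=(x_1,x_2,1,0)$. The vectors
$$\bigl(e^{s-s^2},\ -e^{-s^2},\ (1-s)e^{s-s^2},\ 1\bigr)\quad(s\in\mathbb R),$$
together with $(0,0,0,1)$, form a compact subset of a hyperplane that misses the origin. So they generate a closed convex cone, and we choose $K$ so that this cone is $K^+$.

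Then $A=\{x\mid x_2\ge e^{x_1}\}$. Each $B_\lambda$ is either $\mathbb R^2$ or a half-plane $\{x\mid x_2\ge ax_1+b\}$ with $a>0$, and every tangent half-plane of $A$ occurs. For $v(x):=x_2$, we have $\inf_Av=0$ and $\theta_v\equiv-\infty$. Thus S-CCCQ fails.

Let $f:\mathbb R^2\to\mathbb R$ be convex. If $f$ attains its minimum on $A$, then the subdifferential optimality condition shows that the minimizer also minimizes $f$ on $\mathbb R^2$ or on a tangent half-plane. So $(D_f)$ is solvable.

Otherwise, $f$ and $A$ have a common direction of recession $r\ne0$ [18, Theorem 27.3]. Since $r_1\le0\le r_2$, every ray with direction $r$ enters every $B_\lambda$, and $f$ is nonincreasing along that ray. Hence $\theta_f\equiv\inf_{\mathbb R^2}f$, and $(D_f)$ is again solvable.

We turn to the other assertion of strong duality. The absence of a gap for all usc quasiconvex objectives is equivalent to S-CCCQ for a simple reason: given $p\in N(A)$, one tests the function that equals $-1$ where $p>0$ and $0$ elsewhere. For continuous objectives, the answer is different.

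**Theorem 5.1** *Let $X$ be a reflexive Banach space. The following conditions are equivalent:*

*(i) every continuous quasiconvex $f:X\to\mathbb R$ has no gap;*

*(ii) every $v\in X^*$ has no gap, and $(D_v)$ is solvable whenever $\inf_Av$ is finite and the set $A_v:=\{x\in A\mid v(x)\le\inf_Av+1\}$ is unbounded.*

*Proof* Assume (i). Only the second part of (ii) needs proof. Let $A_v$ be unbounded, and put $p:=\inf_Av-v$. Take $u\in X^*$ that is unbounded above on $A_v$, and $b_k\in A$ with $p(b_k)\to0$. For suitable $y_k\in A_v$, the points $a_k:=(1-1/k)b_k+y_k/k\in A$ satisfy $p(a_k)\to0$ and $u(a_k)\to\infty$.

The continuous function $f:=-\max\{p,0\}\exp(u)$ vanishes on $A$. It is quasiconvex, because
$$L(f,<,-t)=\{x\mid p(x)>t\exp(-u(x))\}\qquad(t\ge0).$$
If $(D_v)$ is not solvable, then every $B_\lambda$ contains a point $x$ with $p(x)>0$. We then have $(x+a_k)/2\in B_\lambda$ and $f((x+a_k)/2)\to-\infty$. Thus $\theta_f\equiv-\infty$, contrary to (i).

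Assume (ii). Let $f$ be continuous and quasiconvex, let $t<m:=\inf_Af$, and put $E:=L(f,\le,t)$. It suffices to find $\lambda$ with $B_\lambda\cap E=\emptyset$, and we may assume that $E\ne\emptyset$. Separating $A$ from the open convex set $L(f,<,m)$, we obtain $v\in X^*$ with $v<\inf_Av$ on $E$. If $A_v$ is unbounded, a solution of $(D_v)$ is the required $\lambda$.

If $A_v$ is bounded, then $\operatorname{dist}(A,E)>0$. Indeed, suppose that $a_k\in A$, $e_k\in E$ and $a_k-e_k\to0$. Then $a_k\in A_v$ for large $k$, and a weak cluster point of $(a_k)$ lies in $A\cap E$, which is empty. Hence there is $v'\in X^*$ with $\sup_Ev'<\inf_Av'$. Since $v'$ has no gap, some $\lambda$ satisfies $\theta_{v'}(\lambda)>\sup_Ev'$, and so $B_\lambda\cap E=\emptyset$. □

**Example 5.2** The conditions of Theorem 5.1 are strictly weaker than S-CCCQ. Let $C$ be the closed unit disk of $\mathbb R^2$, $K=\mathbb R^2_+$ and $g(x)=(x_1^2,x_2)$. By (1), every element of $N(A)$ is a uniform limit on $C$ of elements of $S$. So no linear objective has a gap. Since $A$ is bounded, condition (ii) holds.

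On the other hand, $p(x):=x_1+x_2$ belongs to $N(A)$ but not to $S$. If $\lambda_2=0$, it is positive at $(0,1)\in B_\lambda$. If $\lambda_2>0$, it is positive at $(s,-\lambda_1s^2/\lambda_2)\in B_\lambda$ for small $s>0$.

## 6 Conclusion

We have shown that S-CCCQ follows from less, and implies more, than Theorem 2.1 states. On Fréchet spaces, under any of the assumptions (a)–(c), it follows from dual solvability alone. On all locally convex spaces, it implies strong duality on $\mathcal Q(X)$, and this class is the largest possible on reflexive Banach spaces. Table 1 lists the necessary and sufficient constraint qualifications when $X$ is a reflexive Banach space.

| objectives | solvability | no gap | strong duality |
|---|---|---|---|
| continuous quasiconvex | S-CCCQ (Theorem 3.1) | Theorem 5.1 (ii) | S-CCCQ [7] |
| usc quasiconvex | S-CCCQ (Theorem 3.1) | S-CCCQ | S-CCCQ [7] |
| $\mathcal Q(X)$ | S-CCCQ (Theorems 3.1, 4.1) | S-CCCQ | S-CCCQ (Theorem 4.1) |

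**Table 1**
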